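# UCBVI has no burn-in: Optimistic planning without forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study UCBVI, the standard model-based algorithm for episodic tabular reinforcement learning. It plans in the empirical model built from all past transitions and refreshed after every episode. Its known regret bounds contain a term quadratic in the number of states $S$. The algorithms designed to avoid this term either give up the model, or freeze it between doubling times and discard older samples. We show that neither change is needed.

With a Bernstein bonus, UCBVI has regret $\widetilde O(\sqrt{H^3SAT}+H^2SA)$, where $H$ is the episode length, $A$ the number of actions and $T$ the number of episodes. It is therefore minimax optimal, up to logarithms, for *every* $T$. The same holds for its greedy version, which plans only one step ahead. For stationary transitions, both algorithms have regret $\widetilde O(\sqrt{H^2SAT}+HSA+H^2S)$, again linear in $S$. The proof cuts the data-dependent value functions into slices whose variance shrinks at the rate at which their description length grows.

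## 1 Introduction

| Algorithm | Transition model | Non-stationary | Stationary |
|---|---|---|---|
| UCBVI (Azar et al., 2017) | all data, every episode | $H^3S^2A$ | $H^2S^2A+\sqrt{H^3T}$ |
| UCBMQ (Ménard et al., 2021) | none | $H^4SA$ | – |
| Q-EarlySettled-Advantage (Li et al., 2021) | none | $H^6SA$ | – |
| MVP (Zhang et al., 2021) | refreshed at doubling times | – | $HS^2A$ |
| MVP (Zhang et al., 2024) | latest doubling batch | $H^2SA$ | – |
| **UCBVI, Greedy-UCBVI (Theorem 1)** | all data, every episode | $H^2SA$ | $HSA+HS\min\{H,SA\}$ |
| **Unclipped UCBVI (Theorem 2)** | all data, every episode | $H^3SA$ | – |

*Table 1: Second-order terms of regret bounds, up to logarithms. The first-order term is $\sqrt{H^3SAT}$ for non-stationary transitions and $\sqrt{H^2SAT}$ for stationary ones.*

A reinforcement learning agent acts in an unknown Markov decision process (MDP) and is judged by its regret, the reward it loses relative to an optimal policy. When transitions may depend on the step within the episode, the minimax regret is of order $\min\{\sqrt{H^3SAT},HT\}$ up to logarithms (Jin et al., 2018; Domingues et al., 2021; Zhang et al., 2024).

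The most direct approach is to estimate the transitions by empirical frequencies, add an exploration bonus, and plan. This is UCBVI (Azar et al., 2017). Its regret bound is optimal only after a *burn-in* of $H^3S^3A$ episodes. The difficulty is that the value functions are computed from the same samples as the model. The analysis handles this by a union bound over all value functions, which costs a factor $S$. The same factor appears in the analyses of EULER (Zanette and Brunskill, 2019) and of one-step planning (Efroni et al., 2019). It is still present in the account of UCBVI by Chen et al. (2026).

One line of work avoids this factor by giving up the model. Ménard et al. (2021) add momentum to Q-learning and obtain a second-order term linear in $S$; see also Li et al. (2021). In the experiments of Ménard et al., however, UCBVI and its greedy version both outperform the new algorithm. They ask whether a transition model is compatible with a bound linear in $S$, and conjecture that the optimal second-order term is $H^2SA$.

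A second line of work changes how the model is estimated. Zhang et al. (2024) attain the conjectured rate, up to logarithms, with a version of MVP. It re-estimates a transition only when its count doubles, and uses only the latest batch of samples. Their proof counts the possible sequences of update times, and needs the samples of different steps to be independent. It therefore covers neither a model refreshed after every episode nor stationary transitions. For stationary transitions, the published bounds we know with an optimal first-order term remain superlinear in $S$ (Zhang et al., 2021; Zhou et al., 2026). Zamir et al. (2026a) point to the same obstacle in infinite-horizon problems.

We keep the model and the planning of UCBVI, and change the analysis. Our contributions are the following.

- We prove that UCBVI with a Bernstein bonus is minimax optimal at every sample size, up to logarithms. So is Greedy-UCBVI, which updates only the states it visits.
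- For stationary transitions, we replace the second-order term $HS^2A$ of MVP by $HSA+HS\min\{H,SA\}$.
- UCBVI clips its values so that they never increase. We show that a bound linear in $S$ survives when even this clipping is removed.

We do not optimize logarithmic factors. For that question see Zamir et al. (2026b).

## 2 Setting

We consider an MDP with a set $\mathcal S$ of $S$ states, $A$ actions, horizon $H$, known rewards $r_h(s,a)\in[0,1]$ and unknown transitions $p_h(\cdot|s,a)$.

To treat both kinds of transitions at once, we call each unknown distribution a *row*. The row played by $(h,s,a)$ is $x=(h,s,a)$ in the non-stationary case and $x=(s,a)$ in the stationary case. We write $p_x$ for its distribution. The number of rows is $N=HSA$ or $N=SA$, respectively.

**Policies and value functions.** For a distribution $q$ and a function $f$ on $\mathcal S$, let $qf$ be the mean and $\sigma_q(f)$ the standard deviation. A deterministic policy $\pi$ has values $V_h^\pi(s)=r_h(s,a)+p_xV^\pi_{h+1}$, where $a=\pi_h(s)$. The optimal values satisfy $Q^\star_h(s,a)=r_h(s,a)+p_xV^\star_{h+1}$ and $V_h^\star(s)=\max_aQ^\star_h(s,a)$. All value functions vanish at step $H+1$.

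**Learning problem and regret.** Episode $t\in[T]$ starts in a state $s_1^t$, which may depend on past observations. The agent follows a policy $\pi^t$. Its regret is
$$R^T=\sum_{t=1}^T\big(V_1^\star-V_1^{\pi^t}\big)(s_1^t).$$

**Notation.** Let $n^t(x)$ be the number of plays of row $x$ before episode $t$. Let $\widehat p_{x,n}$ be the empirical distribution of the first $n$ samples of row $x$. For $\delta\in(0,1)$ we set
$$\zeta=\log(24H^2SAT/\delta).$$
The letter $C$ denotes an absolute constant that may change from line to line.

## 3 UCBVI without forgetting

### 3.1 Intuition

Let $V^t$ be the optimistic value function of episode $t$. The hard term in the regret is
$$(\widehat p_{x,n}-p_x)(V^t_{h+1}-V^\star_{h+1}).\tag{1}$$
For a fixed function $f$, the deviation $(\widehat p_{x,n}-p_x)f$ is about $\sigma_{p_x}(f)\sqrt{\xi/n}$ with $\xi\approx1$. A union bound over all $f$ gives $\xi\approx S$. The second-order term grows with the sum of $\xi$ over the rows, and this is the source of $S^2$.

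**The rows can share one union bound.** Different rows have independent samples. A family of functions described by $M$ numbers may fit the noise of a few rows, but not of all of them. Its deviation levels satisfy $\sum_x\xi_x\lesssim N+M$. This is not yet enough, since describing every $V^t$ could take $HST$ numbers.

**Large decrements are sparse.** The values decrease with $t$. We write $V^t-V^\star$ as a sum of logarithmically many decrements over dyadic blocks of *future* episodes. We then cut each decrement into horizontal slices of dyadic height $\rho$. A coordinate can drop by $\rho$ at most $H/\rho$ times. So the slices of height $\rho$, over the whole run, are described by about $M_\rho=H^2S/\rho$ numbers.

**Thin slices have small variance.** Let $W$ be the sum of the bonuses and estimation errors over the run. A local law of total variance shows that the slices of height $\rho$ have total variance of order $\rho W$ along the trajectories. Their contribution to (1) is therefore about
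$$\sqrt{\rho W\,(N+M_\rho)}+\rho\,(N+M_\rho)\ \lesssim\ \sqrt{W\,(HN+H^2S)}+HN+H^2S .$$
The height cancels. The square root is at most a small fraction of $W$ plus a multiple of $HN+H^2S$, which closes the argument.

### 3.2 Algorithms

For $v\in[0,H]^{\mathcal S}$ and $n\ge1$, define the bonus and the optimistic backup
$$b_{x,n}(v)=\max\Big\{3\sigma_{\widehat p_{x,n}}(v)\sqrt{\zeta/n},\ 9H\zeta/n\Big\},$$
$$\mathcal B^n_hv(s,a)=\min\big\{H,\ r_h(s,a)+\widehat p_{x,n}v+b_{x,n}(v)\big\}.$$
Set $\mathcal B^0_hv=H$. This form of bonus is due to Zhang et al. (2021). The Bernstein bonus of Azar et al. (2017) has an additional term, polynomial in $S$, which we omit.

All three algorithms below play $\pi^t_h(s)\in\arg\max_aQ^t_h(s,a)$.

- **UCBVI.** Start from $Q^0=H$. Before episode $t$, compute for $h=H,\dots,1$
$$Q^t_h(s,a)=\min\big\{Q_h^{t-1}(s,a),\ \mathcal B_h^{n^t(x)}V^t_{h+1}(s,a)\big\},\qquad V^t_h(s)=\max_aQ_h^t(s,a).$$
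- **Greedy-UCBVI** (the planning rule of Efroni et al., 2019). Start from $V_h^1=H$ for $h\le H$, and let $Q^t_h(s,a)=\mathcal B_h^{n^t(x)}V^t_{h+1}(s,a)$. At each pair $(h,s)$ visited in episode $t$, set $V^{t+1}_h(s)=\min\{V_h^t(s),\max_aQ^t_h(s,a)\}$. Leave the other values unchanged.
- **Unclipped UCBVI.** Proceed as in UCBVI, without the minimum with $Q^{t-1}$.

### 3.3 Regret bounds

Let $\mathbb V_t$ be the expectation of $\sum_{h=1}^H\sigma^2_{p_{x_h}}(V^\star_{h+1})$, where $x_1,\dots,x_H$ are the rows played by $\pi^t$ from $s_1^t$. By Lemma 8, $\mathbb V_t\le2HV_1^\star(s_1^t)\le2H^2$.

**Theorem 1.** *Run UCBVI or Greedy-UCBVI, with stationary or non-stationary transitions. With probability at least $1-\delta$, we have $V^t\ge V^\star$ for all $t\in[T]$ and, simultaneously for all $I\subseteq[T]$,*
$$\sum_{t\in I}\big(V^t_1-V_1^{\pi^t}\big)(s_1^t)\le49\,\zeta\sqrt{N\sum_{t\in I}\mathbb V_t}+C\zeta^6\big(HN+HS\min\{H,N\}\big).$$
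*In particular, for non-stationary transitions,*
$$R^T\le70\,\zeta\sqrt{H^3SAT}+C\zeta^6H^2SA .$$

If $T\ge HSA$, then $H^2SA\le\sqrt{H^3SAT}$. Otherwise $HT\le\sqrt{H^3SAT}$. Since $R^T\le HT$ always holds, we obtain
$$R^T=\widetilde O\big(\min\{\sqrt{H^3SAT},HT\}\big)\quad\text{for every }T.$$

We can also take for $I$ the set of episodes whose policy is more than $\epsilon$ suboptimal. In the non-stationary case this gives $|I|=\widetilde O(H^3SA/\epsilon^2)$, for all $\epsilon\in(0,H]$ at once.

**Theorem 2.** *For unclipped UCBVI with non-stationary transitions, the conclusions of Theorem 1 hold with second-order term $C\zeta^6H^3SA$.*

This term improves on both $H^3S^2A$ and $H^4SA$ in Table 1.

**Other bonuses.** For UCBVI and Greedy-UCBVI, the proof applies to any nonnegative bonus, on the event that $V^t\ge V^\star$ for all $t$. One adds twice the sum of the expected bonuses to the bound (see the end of Appendix E).

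**Comparison with earlier techniques.**

- Sharing a union bound among rows is the central idea of Zhang et al. (2024). They apply it to sequences of doubling times. Theorem 1 applies it to slices of the value functions, which is why it needs no independence across steps.
- Theorem 2 applies their counting at every resolution, in the manner of chaining with brackets (Ossiander, 1987).
- Ménard et al. (2021) exploit the decrease of $V^t$ inside their algorithm, through momentum. With a generative model, Jin et al. (2024) truncate value differences, and arXiv:2612.20059 estimates them on a dyadic schedule. Our decomposition exists only in the analysis, so it is free to use future values.

### 3.4 Proof sketch

**Step 1: Build a ladder.** For each episode we construct $V^t=U^0\ge\dots\ge U^K=V^\star$, with $K$ logarithmic. For Theorem 1 the rungs are future values of the algorithm. For Theorem 2 they are the lowest values compatible with the leading binary digits of the counts.

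**Step 2: Bound the variance of the slices.** Along $\pi^t$, each difference $V^t-U^\ell$ can decrease in expectation only through bonuses and estimation errors. A discrete form of Tanaka's formula then bounds the total variance of every slice.

**Step 3: Bound the estimation errors.** The shared union bound controls these errors by the variances of Step 2.

**Step 4: Solve and sum.** Steps 2 and 3 give a self-bounding inequality for each episode. We solve it and sum over $I$.

## 4 Conclusion

The factor $S^2$ in the regret bounds for UCBVI is not caused by its use of the empirical model. Planning with all past data is optimal from the first episode on, up to logarithms, for non-stationary transitions. Two questions about the horizon remain.

**Stationary transitions.** Our bound has no burn-in when $H\le A$. We do not know whether the additional term $H^2S$ is necessary for UCBVI when the horizon is longer.

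**The role of clipping.** Theorem 2 loses a factor $H$ in the second-order term. We do not know whether unclipped UCBVI really incurs this loss.

# Appendix

## A Notations

| Notation | Meaning |
|---|---|
| $\bar n=HT$ | upper bound on every count |
| $K=\lfloor\log_2\bar n\rfloor+1$ | number of scales |
| $\Delta_{x,n}$ | deviation seminorm, see (2) |
| $\xi_x(\mathcal F)$ | deviation level of a family, see (3) |
| $\rho_j,\ \phi_j$ | slice heights and slicing maps, see (4) |
| $\tau,\ \langle\cdot\rangle_t,\ \kappa_t,\ z_t$ | quantities of the stopped trajectory, see Appendix B |
| $\omega_x$ | weight of a row, see (9) |

We use the elementary facts $\bar n<2^K\le2\bar n$, $K\le2\zeta$, $\zeta\ge3$ and $\max\{N,\,3S\bar n,\,2HS\bar n\}\le e^\zeta$.

## B Preliminaries

**Tapes.** We give each row $x$ an independent *tape* of $\bar n$ i.i.d. samples from $p_x$, and let the $i$-th play of $x$ read the $i$-th sample. This does not change the law of the interaction, and it defines $\widehat p_{x,n}$ for all $n\in[\bar n]$. Let
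$$\Delta_{x,n}(f)=\max\Big\{|(\widehat p_{x,n}-p_x)f|,\ \sigma_{\widehat p_{x,n}}(f)\sqrt{\zeta/n}\Big\}.\tag2$$
This is a seminorm in $f$. For a finite family $\mathcal F$ of functions $\mathcal S\to[0,1]$, let $\xi_x(\mathcal F)$ be the least $\xi\ge\zeta$ such that
$$\Delta_{x,n}(f)\le\sigma_{p_x}(f)\sqrt{2\xi/n}+\xi/n\qquad\text{for all }f\in\mathcal F,\ n\in[\bar n].\tag3$$

**Slices.** For $j\in[K]$, let $\rho_j=H2^{-j}$ and $\phi_j(y)=\min\{(y-\rho_j)_+,\rho_j\}$. Then
$$y=\min\{y,\rho_K\}+\sum_{j=1}^K\phi_j(y)\qquad\text{for }y\in[0,H].\tag4$$

**Stopped trajectories.** Let $\mathbb E_t$ denote expectation over a *fresh* trajectory $(s_h,x_h)_h$ of $\pi^t$ from $s_1^t$ in the true MDP. The tapes and the whole run of the algorithm are held fixed under $\mathbb E_t$.

Let $\tau$ be the first step $h$ at which row $x_h$ has been played more than $n^t(x_h)$ times during steps $1,\dots,h$. Set $\tau=H+1$ if there is no such step. The event $\{h<\tau\}$ is determined by $s_1,\dots,s_h$, and it implies $n^t(x_h)\ge1$. Define
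$$\langle w\rangle_t=\mathbb E_t\sum_{h<\tau}w_h(s_h),\qquad\kappa_t=\mathbb E_t\mathbf 1\{\tau\le H\},\qquad z_t(x)=\mathbb E_t\sum_{h<\tau}\frac{\mathbf 1\{x_h=x\}}{n^t(x_h)}.$$
Define also the *lag* $\lambda^t_h(s)=(V^t_h(s)-\max_aQ^t_h(s,a))_+$. It is zero except for Greedy-UCBVI.

The rest of this section is used only for Theorem 2. Part (a) of the next lemma is the monotonicity property of Zhang et al. (2021).

**Lemma 1.** *Let $v,v'\in[0,H]^{\mathcal S}$.*

*(a) $\mathcal B_h^nv-\mathcal B^n_hv'\le\max_{s'}(v-v')_+(s')$.*

*(b) If $1\le m\le n\le(1+\gamma)m$, then $|\mathcal B^n_hv-\mathcal B_h^mv|\le3\gamma H$.*

*Proof.* (a) The case $n=0$ is trivial. Otherwise let $q=\widehat p_{x,n}$. The function $F(v)=qv+b_{x,n}(v)$ is convex. If $\sigma_q(v)<3H\sqrt{\zeta/n}$, then $q$ is a subgradient at $v$. Otherwise a subgradient is
$$s'\mapsto q(s')\Big(1+3\sqrt{\zeta/n}\,\frac{v(s')-qv}{\sigma_q(v)}\Big),$$
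which is nonnegative and sums to one. In both cases $F(v)-F(v')\le\max(v-v')$. Capping at $H$ gives the claim.

(b) We have $\widehat p_{x,n}=(1-\theta)\widehat p_{x,m}+\theta q'$ for a distribution $q'$ and some $\theta\le\gamma$. So the two means of $v$ differ by at most $\gamma H$. Since $\sigma_q^2(v)=\min_{c\in[0,H]}q(v-c)^2$, the two variances differ by at most $\gamma H^2$.

Write the bonus as $3\sqrt{\zeta/n}\,\big(\max\{\sigma^2,9H^2\zeta/n\}\big)^{1/2}$. Changing the variance changes it by at most $\gamma H/2$. Replacing $n$ by $m$ multiplies it by a factor in $[1,1+\gamma]$, which changes the capped backup by at most $\gamma H$. ∎

**Binned values.** For $k\in[K]$, put two integers of $[\bar n]$ in the same *$k$-bin* if they have the same number of binary digits and the same $k$ leading digits. Zero and the integers with fewer than $k$ digits form singleton bins. There are at most $K2^{k-1}$ nonzero $k$-bins. Each is an interval whose members have ratio at most $1+2^{1-k}$.

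A *$k$-profile* $\mathbf c=(c_x)$ assigns a $k$-bin to each row. It defines values by $L^k_{H+1}=0$ and
$$L^k_h(s)=\max_a\min_{m\in c_x}\mathcal B_h^mL^k_{h+1}(s,a).\tag5$$
Set $L^0=V^\star$. A $k$-profile determines the coarser profiles, and hence the difference $D[\mathbf c]=L^k-L^{k-1}$. In the non-stationary case, $D_{h+1}[\mathbf c]$ depends only on $\mathbf c$ and on the tapes of steps after $h$. A *chain* is a set of $k$-profiles that is totally ordered coordinatewise.

## C Concentration events

### C.1 A union bound shared by the rows

**Lemma 2.** *Fix $f:\mathcal S\to[0,1]$, a row $x$ and $\xi\ge\zeta$. With probability at least $1-3\bar ne^{-\xi}$, inequality (3) holds for $f$ and all $n\in[\bar n]$.*

*Proof.* Fix $n$ and let $\sigma=\sigma_{p_x}(f)$. Bernstein's inequality bounds the first term of (2) as required, except with probability $2e^{-\xi}$.

Any variable $Z\in[0,1]$ satisfies $\mathbb Ee^Z\le e^{2\mathbb EZ}$. Apply this and Markov's inequality to the samples of $(f-p_xf)^2$. Except with probability $e^{-\xi}$,
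$$\sigma^2_{\widehat p_{x,n}}(f)\le\widehat p_{x,n}(f-p_xf)^2\le2\sigma^2+\xi/n.$$
Since $\zeta\le\xi$, this bounds the second term of (2). Take a union bound over $n$. ∎

**Lemma 3.** *For each row $x$, let $\mathcal F_x$ be a family of at most $m$ functions $\mathcal S\to[0,1]$. Assume one of the following:*

- *the families are deterministic;*
- *the transitions are non-stationary, and the family of a row of step $h$ depends only on the tapes of later steps.*

*Then for every $u>0$, with probability at least $1-e^{-u}$,*
$$\sum_x\xi_x(\mathcal F_x)\le N\big(\zeta+\log(4m)\big)+2u .$$

*Proof.* Let $Y_x=\xi_x(\mathcal F_x)-\zeta-\log m$. By Lemma 2 and $3\bar n\le e^\zeta$, we have $\mathbb P(Y_x>y)\le e^{-y}$ for $y\ge0$. Hence $\mathbb Ee^{Y_x/2}\le2$.

In the first case the $Y_x$ are independent, so $\mathbb E\exp(\frac12\sum_xY_x)\le2^N$. In the second case, condition on the tapes of the steps after $h$. The $Y_x$ of step $h$ are then independent and satisfy the same bound, and those of later steps are fixed. Integrating out steps $1,2,\dots,H$ in this order again gives $2^N$. Markov's inequality concludes. ∎

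### C.2 The favorable event

Let $\mathcal E$ be the event on which the following four statements hold.

**(E1) Optimal values.** For all $(h,s,a)$ with row $x$, and all $n\in[\bar n]$,
$$\Delta_{x,n}(V^\star_{h+1})\le\sigma_{p_x}(V^\star_{h+1})\sqrt{2\zeta/n}+H\zeta/n,\tag6$$
$$|(\widehat p_{x,n}-p_x)V^\star_{h+1}|\le\sigma_{\widehat p_{x,n}}(V^\star_{h+1})\sqrt{2\zeta/n}+3H\zeta/n.\tag7$$

**(E2) Sparse families.** For every integer $1\le M\le e^\zeta$, and every finite family $\mathcal F$ of functions $\mathcal S\to[0,1]$ whose supports have total size at most $M$,
$$\sum_x\xi_x(\mathcal F)\le18\zeta\min\{N+M,\ NS\}.$$

**(E3) Chains** (non-stationary case only). For all $k,j\in[K]$ and every chain $\mathcal C$ of $k$-profiles,
$$\sum_{x=(h,s,a)}\xi_x\Big(\big\{\phi_j(D_{h+1}[\mathbf c])/\rho_j:\mathbf c\in\mathcal C\big\}\Big)\le13\zeta NK2^k .$$

**(E4) Counts.** For all rows $x$,
$$\sum_{t=1}^Tz_t(x)\le6\zeta,\qquad\sum_{t=1}^T\kappa_t\le6N\zeta,\qquad\sum_{t=1}^T\langle\lambda^t\rangle_t\le2H^2(S+\zeta).$$

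Statements (E2) and (E3) are uniform, so they apply to families and chains chosen after the whole run is known.

**Lemma 4.** $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof.* We show that each statement fails with probability at most $\delta/4$.

*(E1).* Inequality (6) is Lemma 2 applied to $V^\star_{h+1}/H$. For (7) we use Theorem 1 of Audibert et al. (2009). It states that, for $n$ i.i.d. variables in $[0,H]$ with empirical variance $\widehat\sigma^2$ (normalized by $n$), the empirical mean is within $\widehat\sigma\sqrt{2\zeta/n}+3H\zeta/n$ of the mean with probability at least $1-3e^{-\zeta}$. The total failure probability is at most $6HSA\bar ne^{-\zeta}=\delta/4$.

*(E2).* Round each $f\in\mathcal F$ down to a function $\tilde f$ whose values are multiples of $1/\bar n$. Supports do not grow. Let $\xi=\xi_x(\tilde{\mathcal F})$. For $n\le\bar n$ we have $0\le f-\tilde f\le1/n$, so
$$\Delta_{x,n}(f-\tilde f)\le\xi/n,\qquad\sigma_{p_x}(\tilde f)\le\sigma_{p_x}(f)+1/(2n).$$
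Thus $\Delta_{x,n}(f)\le\sigma_{p_x}(f)\sqrt{2\xi/n}+3\xi/n$, which gives $\xi_x(\mathcal F)\le3\xi_x(\tilde{\mathcal F})$.

Zero functions can be ignored. A rounded family then has at most $M$ members. It is encoded by a word of length $M$ in which each letter is either a blank or a triple: a state, a nonzero value, and a bit marking the start of a new function. So there are at most $(2S\bar n+1)^M\le e^{M\zeta}$ rounded families.

Apply Lemma 3 to each of them with $u=M\zeta+M\log2+\log(8/\delta)\le3M\zeta$, and sum the failure probabilities over $M$. Except with probability $\delta/8$, every family satisfies
$$\sum_x\xi_x(\mathcal F)\le3\big(N(\zeta+\log(4M))+6M\zeta\big)\le18\zeta(N+M).$$
Next apply Lemma 3 with $u=\zeta$ to the family of all rounded functions, which has $(\bar n+1)^S\le e^{S\zeta}$ members. Except with probability $\delta/8$, this gives the bound $18\zeta NS$.

*(E3).* Let $M=NK2^k$. Every chain is contained in a maximal chain. A maximal chain moves one row to its next bin at each step, and has at most $M/2$ steps. So it has at most $M$ elements, and there are at most $N^{M/2}\le e^{M\zeta}$ maximal chains.

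Apply the second case of Lemma 3 to each maximal chain and each $(k,j)$, with $u=M\zeta+\log(4K^2/\delta)\le4M\zeta$. Since $\log(4M)\le4\zeta$, the sum is at most $5N\zeta+8M\zeta\le13M\zeta$.

*(E4).* Let $Z_t\in[0,1]$ be observed by the end of episode $t$, and let $\bar Z_t$ be its conditional mean at the start of that episode. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_t(\bar Z_t/2-Z_t)$ is a supermartingale. So, except with probability $e^{-\zeta}$,
$$\sum_t\bar Z_t\le2\sum_tZ_t+2\zeta.\tag8$$
The quantities in (E4) are conditional means of the same expressions on the actual trajectory. We apply (8) in three ways.

- Take $Z_t=\sum_{h<\tau}\mathbf 1\{x_h=x\}/n^t(x_h)$. By the definition of $\tau$, it lies in $[0,1]$ and vanishes if $n^t(x)=0$. Otherwise $Z_t\le\log_2(1+Z_t)\le\log_2(n^{t+1}(x)/n^t(x))$. Hence $\sum_tZ_t\le K$.
- Take $Z_t=\mathbf 1\{\tau\le H\}$. If $Z_t=1$, some row has $n^{t+1}(x)\ge2n^t(x)+1$. This happens at most $K$ times per row, so $\sum_tZ_t\le NK$.
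- Take $Z_t=H^{-2}\sum_{h<\tau}\lambda_h^t(s_h)$. For Greedy-UCBVI, the lag at a visited pair equals the decrease of its value. Hence $\sum_tZ_t\le S$.

The total failure probability is $(N+2)e^{-\zeta}\le\delta/4$. ∎

## D Optimism

**Lemma 5.** *On $\mathcal E$, if $V^\star_{h+1}\le v\le H$, then $\mathcal B^n_hv\ge Q^\star_h$ for all $0\le n\le\bar n$. Consequently $V^\star\le V^t\le H$ for all three algorithms, and $V^\star\le L^k\le H$ for every profile.*

*Proof.* The case $n=0$ is clear. Otherwise let $q=\widehat p_{x,n}$ and $g=v-V^\star_{h+1}\in[0,H]^{\mathcal S}$. Then
$$\sigma_q(V^\star_{h+1})\le\sigma_q(v)+\sqrt{H\,qg},\qquad\sqrt{2H\zeta\,qg/n}\le qg+H\zeta/(2n).$$
Together with (7), these give
$$p_xV^\star_{h+1}\le qv+\sigma_q(v)\sqrt{2\zeta/n}+\tfrac72H\zeta/n\le qv+b_{x,n}(v).$$
The last inequality holds because the maximum defining the bonus is at least the average of its two terms. Since $Q^\star_h\le H$, the first claim follows. The others follow by induction on $t$ and backward induction on $h$. ∎

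## E Proof of the regret bounds

We work on $\mathcal E$ throughout this section.

### E.1 Ladders

A *ladder* for episode $t$ is a sequence $V^t=U^0\ge U^1\ge\dots\ge U^K=V^\star$ with the following property. Take any $\ell$ and $(h,s)$. Let $a=\pi^t_h(s)$, let $x$ be its row, and suppose $n=n^t(x)\ge1$. Then at least one of these holds:

- **(i)** $U^\ell_h(s)=V^t_h(s)$;
- **(ii)** $U_h^\ell(s)\ge r_h(s,a)+qU^\ell_{h+1}$, where $q=p_x$ or $q=\widehat p_{x,m}$ for some $n/2\le m\le\bar n$.

Any rung equal to $V^\star$ satisfies (ii) with $q=p_x$.

Given a ladder $(U^{t,\ell})_\ell$ for each episode, define the slices
$$f^{t,\ell,j}=\phi_j(U^{t,\ell-1}-U^{t,\ell}),\qquad\ell,j\in[K].$$
Let $\mathcal F_x^{\ell,j}$ be the set of functions $f_{h+1}^{t,\ell,j}/\rho_j$, where $t\in[T]$ and $h$ is a step at which row $x$ can be played. Set
$$\xi_x^{\ell,j}=\xi_x(\mathcal F^{\ell,j}_x),\qquad\omega_x=\sum_{\ell,j}\rho_j\,\xi^{\ell,j}_x.\tag9$$
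The terms with $j=1$ show that $KH\zeta\le2\omega_x$.

**Lemma 6.** *UCBVI and Greedy-UCBVI have ladders with $\sum_x\omega_x\le C\zeta^3\big(HN+HS\min\{H,N\}\big)$.*

*Proof.* Let $\tilde V^i=V^i$ for $i\le T$ and $\tilde V^i=V^\star$ for $i>T$. This sequence is non-increasing, by construction and by Lemma 5. Set
$$t_\ell=2^\ell\lceil t/2^\ell\rceil,\qquad U^{t,\ell}=\tilde V^{t_\ell}.$$
Then $t=t_0\le\dots\le t_K=2^K$, and $2^K>T$.

We check the ladder property. Suppose that $t'=t_\ell\le T$ and that (i) fails, so $V_h^{t'}(s)<V^t_h(s)\le H$.

- For UCBVI, $Q^{t'}_h(s,a)\le V_h^{t'}(s)<Q^t_h(s,a)$. So $Q_h^{t'}(s,a)$ equals the backup computed in some episode $i\in(t,t']$.
- For Greedy-UCBVI, $V_h^{t'}(s)=\max_{a'}Q^i_h(s,a')\ge Q_h^i(s,a)$ for some $i\in[t,t')$.

In both cases $H>V_h^{t'}(s)\ge\mathcal B_h^mV^i_{h+1}(s,a)$, with $m=n^i(x)\ge n$. The cap at $H$ is therefore inactive. The bonus is nonnegative and $V^i\ge V^{t'}$, so (ii) holds.

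We now bound the weights. Fix $\ell$ and $j$. Since $t_\ell-t_{\ell-1}\in\{0,2^{\ell-1}\}$, each difference $U^{t,\ell-1}-U^{t,\ell}$ is either zero or one of the decrements
$$\tilde V^{i2^{\ell-1}}-\tilde V^{(i+1)2^{\ell-1}},\qquad i\ge1.$$
At any $(h,s)$ these decrements are nonnegative and sum to at most $H$. Fewer than $2^j$ of them can exceed $\rho_j$. So the supports of the functions in $\bigcup_x\mathcal F_x^{\ell,j}$ have total size at most $HS2^j\le e^\zeta$. By (E2),
$$\sum_x\omega_x\le18\zeta\sum_{\ell,j}H2^{-j}\min\{N+HS2^j,\,NS\}\le18\zeta K\min\{HN+KH^2S,\ HNS\}.$$
Since $K\le2\zeta$, the claim follows. ∎

**Lemma 7.** *With non-stationary transitions, unclipped UCBVI has ladders with $\sum_x\omega_x\le C\zeta^3H^2N$.*

*Proof.* Let $L^k$ be given by (5) for the $k$-profile that contains the counts $n^t$, and set $U^{t,\ell}=L^{K-\ell}$. The $K$-bins are singletons, so $L^K=V^t$. Bins shrink as $k$ grows, so Lemmas 1(a) and 5 give $V^\star=L^0\le L^1\le\dots\le L^K$.

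For $k\ge1$, (5) gives $L^k_h(s)\ge\mathcal B^m_hL^k_{h+1}(s,a)$ for some $m\ge n/2$. If this backup equals $H$, then (i) holds. Otherwise (ii) holds.

Lemma 1 and backward induction give $V^t-L^k\le3H^2\,2^{1-k}$ for $k\ge1$. Hence
$$0\le L^k-L^{k-1}\le12H^22^{-k}\qquad\text{for }k\in[K],$$
where the case $k=1$ is trivial.

Fix $k$ and let $\ell=K-k+1$. If $\rho_j\ge12H^22^{-k}$, the slices vanish and $\xi_x^{\ell,j}=\zeta$. The remaining heights $\rho_j$ sum to at most $24H^22^{-k}$. The $k$-profiles of episodes $1,\dots,T$ form a chain, so (E3) applies to these slices. Therefore
$$\sum_x\omega_x\le KHN\zeta+\sum_{k=1}^K24H^22^{-k}\cdot13\zeta NK2^k\le C\zeta^3H^2N.\qquad∎$$

### E.2 Proof of Theorems 1 and 2

Fix an episode $t$ and its ladder. We drop the index $t$ from $U^{t,\ell}$, $f^{t,\ell,j}$, $\lambda^t$ and $\langle\cdot\rangle_t$. The ladder may depend on later episodes, but it is fixed under $\mathbb E_t$.

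For a pair $(h,s)$, let $a=\pi_h^t(s)$, let $x$ be its row, and let $n=n^t(x)$. Only pairs with $n\ge1$ contribute to $\langle\cdot\rangle$. At such a pair define
$$\bar\Delta(f)=\max_{n/2\le m\le\bar n}\Delta_{x,m}(f_{h+1}),\qquad\sigma(f)=\sigma_{p_x}(f_{h+1}),$$
$$u=\bar\Delta(V^\star),\qquad e=\sum_{\ell=1}^K\bar\Delta(U^{\ell-1}-U^\ell).$$
By the triangle inequality, $\bar\Delta(U^\ell)\le u+e$ for every $\ell$. Set
$$w=5(u+e)+9H\zeta/n+\lambda,\qquad W=\langle w\rangle+H\kappa_t,$$
$$\Omega_t=\langle\omega_x/n\rangle=\sum_x\omega_xz_t(x).$$

**Step 1: Bellman inequalities along the ladder.** The bonus is at most $3\bar\Delta(V^t)+9H\zeta/n$. So each of the three algorithms satisfies
$$V^t_h(s)\le r_h(s,a)+p_xV^t_{h+1}+4(u+e)+9H\zeta/n+\lambda.\tag{10}$$
Apply Lemma 8(a) to $V^t-V^{\pi^t}$. This gives
$$\big(V_1^t-V_1^{\pi^t}\big)(s_1^t)\le W.\tag{11}$$

Let $G^\ell=V^t-U^\ell$, which takes values in $[0,H]$. We claim that
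$$G^\ell_h(s)\le p_xG^\ell_{h+1}+w.\tag{12}$$
In case (i) the left side is zero. In case (ii) we have $U^\ell_h(s)\ge r_h(s,a)+p_xU_{h+1}^\ell-(u+e)$, and we subtract this from (10).

**Step 2: Variance of the slices.** Let $\|\cdot\|$ be the seminorm of Appendix F. By (12) and Lemma 8(a), $\|G^\ell\|\le2W$. Since $U^{\ell-1}-U^\ell=G^\ell-G^{\ell-1}$, we get $\|U^{\ell-1}-U^\ell\|\le4W$. Lemma 8(b) then gives
$$\langle\sigma^2(f^{\ell,j})\rangle\le8\rho_jW.\tag{13}$$

**Step 3: Estimation errors.** Split each difference $U^{\ell-1}-U^\ell$ according to (4). The bottom piece takes values in $[0,H/\bar n]$, so its $\bar\Delta$ is at most $H\zeta/n$. For the slices, (3) with $m\ge n/2$ gives
$$\bar\Delta(f^{\ell,j})\le2\sigma(f^{\ell,j})\sqrt{\xi_x^{\ell,j}/n}+2\rho_j\xi_x^{\ell,j}/n .$$
Summing and using $KH\zeta\le2\omega_x$,
$$e\le2\sum_{\ell,j}\sqrt{\frac{\sigma^2(f^{\ell,j})}{\rho_j}\cdot\frac{\rho_j\xi^{\ell,j}_x}{n}}+\frac{4\omega_x}n .$$
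The Cauchy–Schwarz inequality and (13) yield
$$\langle e\rangle\le2\sqrt{8K^2W\,\Omega_t}+4\Omega_t\le6K\sqrt{W\Omega_t}+4\Omega_t.\tag{14}$$

Similarly, (6) gives $u\le2\sigma(V^\star)\sqrt{\zeta/n}+2H\zeta/n$. Therefore
$$\langle u\rangle\le2\Gamma_t+4\Omega_t,\qquad\text{where }\ \Gamma_t=\sqrt{\zeta\,\mathbb V_t\sum_xz_t(x)}.\tag{15}$$

**Step 4: Solve and sum.** Insert (14), (15) and $\langle9H\zeta/n\rangle\le18\Omega_t$ into the definition of $W$:
$$W\le10\Gamma_t+30K\sqrt{W\Omega_t}+58\Omega_t+\langle\lambda\rangle+H\kappa_t .$$
The quantity $W$ is finite, and $30K\sqrt{W\Omega_t}\le W/2+450K^2\Omega_t$. With (11), we obtain for every $t$
$$\big(V_1^t-V_1^{\pi^t}\big)(s_1^t)\le20\Gamma_t+1016K^2\Omega_t+2\langle\lambda^t\rangle_t+2H\kappa_t .$$

Now sum over $t\in I$. By (E4) and the Cauchy–Schwarz inequality,
$$\sum_{t\in I}\Gamma_t\le\zeta\sqrt{6N\sum_{t\in I}\mathbb V_t},\qquad\sum_{t\in I}\Omega_t\le6\zeta\sum_x\omega_x .$$
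The other two bounds of (E4) control the remaining terms, and we get
$$\sum_{t\in I}\big(V_1^t-V_1^{\pi^t}\big)(s_1^t)\le49\zeta\sqrt{N\sum_{t\in I}\mathbb V_t}+C\zeta^3\sum_x\omega_x+12HN\zeta+2\sum_{t\in I}\langle\lambda^t\rangle_t .\tag{16}$$

For UCBVI and unclipped UCBVI the lag is zero, and Lemmas 6 and 7 give the stated bounds.

For Greedy-UCBVI, (E4) bounds the lag term by $4H^2(S+\zeta)\le C\zeta H^2S$. With Lemma 6, this gives the second-order term $C\zeta^6(HN+H^2S)$. It equals the stated term whenever $H\le N$, which includes every non-stationary MDP. ∎

**Scope for Greedy-UCBVI.** For stationary transitions with $H>SA$, the proof above gives Greedy-UCBVI the second-order term $C\zeta^6(HSA+H^2S)$, as in the abstract. The refinement of $H^2S$ to $HS\min\{H,N\}$ in Theorem 1 and Table 1 is claimed only for UCBVI.

**Other bonuses.** Lemma 6 uses only that the bonus is nonnegative and that $V^t\ge V^\star$. For any such bonus $b$, inequality (10) holds with $\lambda+b$ in place of $\lambda$. The same proof then gives (16) with the additional term $2\sum_{t\in I}\langle b\rangle_t$.

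## F Technical lemmas

### A local law of total variance

Fix an episode $t$. For $f=(f_h)_{h\le H+1}$ with $f_{H+1}=0$, define its drift $d_h(s)=f_h(s)-p_xf_{h+1}$, where $x$ is the row played by $\pi^t$ at $(h,s)$. Define the seminorm
$$\|f\|=\langle|d|\rangle_t+\mathbb E_t|f_\tau(s_\tau)|.$$

**Lemma 8.**

*(a) Suppose that $0\le f\le H$, and that $d\le w$ with $w\ge0$ at every pair visited before $\tau$. Let $W=\langle w\rangle_t+H\kappa_t$. Then $f_1(s_1^t)\le W$ and $\|f\|\le2W$.*

*(b) Let $\phi(y)=\min\{(y-\alpha)_+,\rho\}$ with $\alpha\ge0$ and $\rho>0$. Then*
$$\big\langle\sigma^2_{p_x}\big(\phi(f_{h+1})\big)\big\rangle_t\le2\rho\|f\|.$$

*(c) $\mathbb V_t\le2HV_1^\star(s_1^t)$.*

*Proof.* Since $\{h<\tau\}$ is determined by $s_1,\dots,s_h$, every sequence of functions $g=(g_h)$ satisfies
$$\langle g_h-p_xg_{h+1}\rangle_t=g_1(s_1^t)-\mathbb E_tg_\tau(s_\tau).\tag{17}$$

(a) By (17), $0\le f_1(s_1^t)=\langle d\rangle_t+\mathbb E_tf_\tau(s_\tau)$. Also $\mathbb E_tf_\tau(s_\tau)\le H\kappa_t$, which gives $f_1(s_1^t)\le W$. Using $|d|=2d_+-d$,
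$$\|f\|=2\langle d_+\rangle_t+2\,\mathbb E_tf_\tau(s_\tau)-f_1(s_1^t)\le2W.$$

(b) Let $\Phi(y)=\int_0^y\phi$. It is nonnegative and $\rho$-Lipschitz, and $\Phi(0)=0$. Since $0\le\phi'\le1$ almost everywhere, for all $y$ and $\mu$,
$$\Phi(y)-\Phi(\mu)-\phi(\mu)(y-\mu)=\int_\mu^y\big(\phi-\phi(\mu)\big)\ge\int_\mu^y\big(\phi-\phi(\mu)\big)\phi'=\tfrac12\big(\phi(y)-\phi(\mu)\big)^2 .$$
Take $\mu=p_xf_{h+1}$ and $y=f_{h+1}(s')$, and average over $s'\sim p_x$. This gives
$$\tfrac12\sigma^2_{p_x}\big(\phi(f_{h+1})\big)\le p_x\Phi(f_{h+1})-\Phi(p_xf_{h+1})\le p_x\Phi(f_{h+1})-\Phi(f_h(s))+\rho|d_h(s)| .$$
Apply $\langle\cdot\rangle_t$, and use (17) with $g=\Phi(f)$. The right side becomes
$$\mathbb E_t\Phi(f_\tau(s_\tau))-\Phi(f_1(s_1^t))+\rho\langle|d|\rangle_t\le\rho\|f\|.$$

(c) The proof of (b) also holds with $\tau$ replaced by $H+1$. Apply it to $f=V^\star$ with $\alpha=0$ and $\rho=H$. The drift of $V^\star$ is nonnegative under every policy, so (17) gives $\|V^\star\|=V^\star_1(s_1^t)$. ∎
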